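# Graph Reconstruction from Random Subgraphs: A Threshold for Almost All Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trace* of an $n$-vertex graph is the unlabeled subgraph induced by keeping each vertex independently with probability $p$. McGregor and Sengupta showed that $O(\log n)$ traces reconstruct almost all graphs for every constant $p$, while some 2-regular graphs need exponentially many. We show how far the first result extends to regular graphs of bounded degree. For fixed $d\ge 3$ and constant $p\in(0,1)$, our main results are the following:

- If $p<1/(d-1)$, a uniformly random $d$-regular graph requires $\exp(\Omega(\log^2 n/\log\log n))$ traces. With fewer, no algorithm can even produce a $d$-regular graph that shares $(1+\varepsilon)n$ edges with it. The main step shows that, in this range, two $d$-regular graphs with few short cycles and the same $k$-deck have trace distributions within distance $n^{O(1)}e^{-\Omega(k)}$.
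- The constant $1/(d-1)$ is best possible. If $p>1/(d-1)$, then $\Theta(\log n)$ traces are necessary and sufficient for almost all $d$-regular graphs, with no restriction on running time.

## 1 Introduction

We study the *unordered model* of McGregor and Sengupta [13]. There is an unknown graph $G=(V,E)$ on $n$ vertices. A random set $S$ contains each vertex independently with probability $p$, and the resulting *trace* is the isomorphism type of $G[S]$. The goal is to recover $G$ up to isomorphism from few independent traces.

Two results in [13] lie at opposite extremes. For any constant $p$, almost every graph can be recovered from $O(\log n)$ traces. On the other hand, telling one long cycle from two cycles of half the length takes exponentially many. The hard example is both sparse and highly structured, and it is natural to ask which feature is responsible. We therefore keep the bounded degree and remove the structure. Can almost all $d$-regular graphs be reconstructed from few traces, for every constant $p$?

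**Traces and $k$-Decks.** The closest earlier work is [13] and its sequel [14], which treats $\mathcal G(n,1/2)$ with noisy edges and $p=\omega(\log n/\sqrt n)$. Gandikota, Grootveld and Yang [9] study recovery of the degree sequence. The *$k$-deck* of a graph is the multiset of its $k$-vertex induced subgraphs, and it determines all smaller decks [12]. Spinoza and West [18] analyzed the decks of graphs of maximum degree two. Mossel and Sun [15] reconstruct random regular graphs from neighborhoods, which is a different kind of observation. We know of no earlier superpolynomial lower bound on the number of traces for random regular graphs of degree at least three.

**Traces and Graph Alignment.** Graph alignment asks for the hidden vertex correspondence between edge-subsampled copies of an Erdős–Rényi graph. Percolation is a known obstruction there. See Ganassali, Massoulié and Lelarge [8] for two copies, Ding and Du [5] for positive results, and Vassaux and Massoulié [20] and Ameen and Hajek [1] for several copies. Our lower bound concerns the isomorphism type rather than a correspondence, and it has to withstand superpolynomially many samples.

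### 1.1 Our Results

Throughout, $d$ and $p$ are constants, $q=1-p$, and $n$ is large with $dn$ even. Implicit constants may depend on $d$ and $p$, and logarithms are natural. We write $\mathcal G_{n,d}$ for the uniform distribution on labeled $d$-regular graphs. An *embedding* is an injective map that sends edges to edges.

1. **Below the threshold.** For $d\ge3$ and $p<1/(d-1)$, every algorithm that uses at most $\exp(c\log^2n/\log\log n)$ traces fails on $\mathcal G_{n,d}$ with probability $1-o(1)$ (Theorem 1). Moreover, with probability $1-o(1)$, a $d$-regular output matches at most $(1+\varepsilon)n$ of the $dn/2$ edges under the best relabeling. One can match $n$ edges with no traces at all, since almost all $d$-regular graphs are Hamiltonian [17].
2. **Above the threshold.** For $d\ge 3$ and $1/(d-1)<p<1$, the sample complexity for almost all $d$-regular graphs is $\Theta(\log n)$ (Theorem 9). This includes the range $p^2(d-1)<1$, where the common part of two traces typically has only components of size $O(\log n)$. Unlike [13, 14], the proof does not match pairs of traces.

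## 2 A Lower Bound for Almost All Regular Graphs

► **Theorem 1.** *Let $d\ge3$ and $0<p<1/(d-1)$. There is $c>0$ such that the following holds for every fixed $\varepsilon>0$. Suppose an algorithm receives at most $\exp(c\log^2n/\log\log n)$ traces of $G\sim\mathcal G_{n,d}$ and outputs a $d$-regular graph $H$ on $n$ vertices. With probability $1-o(1)$, no relabeling of $H$ shares more than $(1+\varepsilon)n$ edges with $G$. In particular, $\Pr[H\cong G]=o(1)$.*

### 2.1 Discussion of Challenges

When $p(d-1)<1$, a typical trace has only small components. This alone does not hide $G$. There are linearly many components, their types are correlated, and the algorithm has enough samples to detect very weak correlations. We need to control their entire joint distribution. The following theorem does so, and we postpone its proof to Section 2.3.

► **Theorem 2.** *Let $d\ge2$ and $0<p<1/(d-1)$. There are constants $g,C,c_0>0$ with the following property. Let $G,G'$ be $d$-regular graphs on $n$ vertices, each with at most $\log n$ vertices on cycles of length at most $g$. If they have the same $k$-deck, where $k\le n$, then their trace distributions have variational distance at most $n^Ce^{-c_0k}$.*

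To deduce Theorem 1, we show that typical regular graphs have very few different decks.

### 2.2 Counting Decks

We use two standard consequences of the configuration model [3]. There are $n^{dn/2}e^{O(n)}$ labeled $d$-regular graphs, and any $j\le dn/4$ given pairs are all edges of $\mathcal G_{n,d}$ with probability at most $(O(1)/n)^j$. We also use a simple encoding:

$(\ast)$ A set of $j$ edges of maximum degree at most $d$ can be described by $j$ vertex names and $O(n)$ bits.

For this, orient the edges, list the out-degrees, and then list the heads.

► **Lemma 3.** *Let $d\ge 3$ and $G\sim\mathcal G_{n,d}$. Each of the following holds with probability $1-o(1)$.*

1. *Given $\kappa>0$ and a small enough $\gamma=\gamma(d,\kappa)>0$, every subgraph with $m\le\gamma n$ vertices has at most $(1+\kappa)m$ edges.*
2. *Given $\log n\le k\le\log^2n$, every subgraph with $m\le k$ vertices has at most $m+s$ edges, where $s=O(k/\log n)$.*
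3. *Given a constant $g$, at most $\log n$ vertices lie on cycles of length at most $g$.*

**Proof.** Let $m\le n/2$ and $m<j\le dm/2$. The probability that some $m$ vertices span at least $j$ edges is at most
$$\binom nm\binom{m^2}{j}\Big(\frac{O(1)}n\Big)^j\le C_1^m\Big(\frac mn\Big)^{j-m}$$
for a constant $C_1\ge2$.

For the first part, sum $(C_1(m/n)^\kappa)^m$ over $m\le\gamma n$. The sum is $o(1)$ when $C_1\gamma^\kappa\le1/2$. For the second, take $s=\lceil4k\log C_1/\log n\rceil$, so that $kC_1^k(k/n)^s=o(1)$. The third follows from Markov's inequality, since the expected number of such vertices is $O(1)$. ◀

Write $\operatorname{emb}(F)$ for the number of embeddings of $F$ in $G$.

► **Lemma 4.** *The $k$-deck of a $d$-regular graph on $n$ vertices is determined by the numbers $\operatorname{emb}(F)$ for connected $F$ with at most $k$ vertices and minimum degree at least two.*

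**Proof.** By inclusion–exclusion it suffices to determine $\operatorname{emb}(F)$ for every $F$ with at most $k$ vertices. We induct on the number of vertices. A single vertex has $n$ embeddings.

If $F=F_1\sqcup F_2$, then $\operatorname{emb}(F_1)\operatorname{emb}(F_2)-\operatorname{emb}(F)$ counts overlapping pairs of embeddings. It is therefore a sum of embedding counts of smaller graphs. If $F$ has a leaf $u$ with neighbor $w$, regularity gives
$$\operatorname{emb}(F)=d\cdot\operatorname{emb}(F-u)-\sum_{w'\ne u,w}\operatorname{emb}(F-u+ww'),$$
where adding an existing edge has no effect. In the remaining case $\operatorname{emb}(F)$ is given. ◀

**Proof of Theorem 1.** Let $k=\lfloor c_1\log^2n/\log\log n\rfloor$ for a small constant $c_1$. Call a graph *tame* if it satisfies parts 2 and 3 of Lemma 3, with $g$ from Theorem 2.

Consider a graph $F$ as in Lemma 4 that occurs in a tame graph. It is a cycle, or a subdivision of a multigraph of minimum degree at least three with at most $2s$ vertices and $3s$ edges. Recording the ends and length of each subdivided edge leaves at most
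$$k+(4s^2k+1)^{3s}=\exp(O(c_1\log n))\le\sqrt n$$
possibilities for $F$. Each has at most $n^k$ embeddings. Hence tame graphs have at most $(n^k+1)^{\sqrt n}=e^{o(n)}$ different $k$-decks.

Choose a tame representative of each deck, and give the algorithm traces of that representative in place of traces of $G$. If it uses $T\le e^{c_0k/2}$ traces, Theorem 2 shows that its output distribution changes by at most $Tn^Ce^{-c_0k}=o(1)$.

Now fix an output $H$. To specify a graph that shares more than $(1+\varepsilon)n$ edges with a relabeling of $H$, choose the relabeling, the shared edges, and the remaining edges. By $(\ast)$, the number of such graphs is at most
$$n!\cdot2^{dn}\cdot n^{dn/2-(1+\varepsilon)n}e^{O(n)}.$$
This is an $n^{-\varepsilon n}e^{O(n)}$ fraction of all $d$-regular graphs. The modified output distribution depends only on the deck. Summing over decks, the success probability is at most $o(1)+e^{o(n)}n^{-\varepsilon n}e^{O(n)}=o(1)$. ◀

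► **Remark 5.** By Lemma 4, the cycle $C_{2m}$ and two copies of $C_m$ have the same $(m-1)$-deck, as is known from [18]. The case $d=2$ of Theorem 2 thus contains the exponential lower bound of [13].

### 2.3 From Decks to Traces: Proof of Theorem 2

We apply a Fourier transform to the counts of small tree components. Large and small frequencies are treated separately, as in local limit theorems [7]. At small frequencies we use Barvinok's interpolation method [2], with coefficients read from small subgraphs as in Patel and Regts [16], and a ratio induction in the style of Dobrushin [6]. All other components are kept as formal variables in an $\ell_1$ algebra. This yields a bound in variational distance for every $p<1/(d-1)$.

**Constants.** In any graph of maximum degree at most $d$, let $K$ be the retained component of a given vertex, with $K=\emptyset$ if the vertex is deleted. Its size is dominated by the total size of a branching process with offspring $\mathrm{Bin}(d,p)$ at the root and $\mathrm{Bin}(d-1,p)$ elsewhere. This process is subcritical, so there are constants $0<\delta\le1/2$ and $C_0\ge1$ with
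$$\mathbb E\,e^{4d\delta|K|}\le C_0.\tag{1}$$
Choose an integer $g$ with $2\cdot3^dC_0e^{-\delta g}\le\delta/2$. Call a cycle *short* if its length is at most $g$, and let $X$ be the set of vertices of $G$ on short cycles. Let $\mathcal T$ be the finite set of trees with at most $g$ vertices and maximum degree at most $d$.

**The transform.** Introduce a variable $x_F$ for each isomorphism type $F\notin\mathcal T$ of connected graph on at most $n$ vertices. Let $\mathbb A$ be the algebra of complex power series in these variables with absolutely summable coefficients, with the $\ell_1$ norm. It is complete and commutative, and $\|ab\|\le\|a\|\|b\|$.

Given $\theta\in[-\pi,\pi]^{\mathcal T}$, set $x_F=e^{i\theta_F}$ for $F\in\mathcal T$, and define
$$P_G(\theta)=\mathbb E\prod_{F\text{ component of }G[S]}x_F\ \in\mathbb A.$$
The counts of components in $\mathcal T$ take at most $(n+1)^{|\mathcal T|}$ values. By Fourier inversion, the variational distance in Theorem 2 is at most
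$$(n+1)^{|\mathcal T|}\sup_\theta\|P_G(\theta)-P_{G'}(\theta)\|.\tag{2}$$
Let $\theta_0>0$ be a small constant, to be fixed in Lemma 7.

► **Lemma 6.** *If $|\theta_F|>\theta_0$ for some $F\in\mathcal T$, then $\|P_G(\theta)\|\le e^{-\Omega(n)}$.*

**Proof.** Start at any vertex at distance more than $g$ from $X$. By regularity we can grow a locally injective image of $F$ there. The image has at most $g$ vertices and avoids $X$, so it is an induced copy of $F$. Greedily choose $\Omega(n)$ such copies with disjoint closed neighborhoods.

Condition on $S$ outside the copies. Each copy has all its outside neighbors deleted with probability at least $q^{dg}$, independently of the others. Every copy isolated in this way contributes a scalar factor $\psi$ to the conditional expectation, and the remaining factor has norm at most one.

The scalar $\psi$ is an average of unit complex numbers. It includes $1$ with weight $q^{|F|}$ and $e^{i\theta_F}$ with weight $p^{|F|}$. Hence $|\psi|\le1-c'$ for a constant $c'>0$, and $\|P_G(\theta)\|\le(1-c'q^{dg})^{\Omega(n)}$. ◀

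From now on suppose that $|\theta_F|\le\theta_0$ for all $F\in\mathcal T$. For complex $|z|\le e^\delta$ and vertex sets $A,U$, put
$$y(A)=\prod_{F\text{ component of }G[A]}\big(1+z^{|F|}(x_F-1)\big),\qquad Z_U(z)=\mathbb E\,y(S\cap U).$$
The factor for $F$ has norm at most $3e^{\delta|F|}$. Note that $Z_U(0)=1$, $\|Z_U(1)\|\le1$, and $Z_V(1)=P_G(\theta)$.

► **Lemma 7.** *If $\theta_0$ is small enough, then for all $v\in U\subseteq V\setminus X$ and $|z|\le e^\delta$, the element $Z_U$ is invertible and $\|Z_UZ_{U-v}^{-1}-1\|\le\delta$.*

**Proof.** We induct on $|U|$, starting from $Z_\emptyset=1$. Since $(1-\delta)^{-1}\le e^{2\delta}$, the induction hypothesis gives
$$\|Z_{U''}Z_{U'}^{-1}\|\le e^{2\delta|U'\setminus U''|}\tag{3}$$
for $U''\subseteq U'\subsetneq U$.

Let $K$ be the component of $v$ in $G[S\cap U]$, and let $N[K]$ be its closed neighborhood. Removing $v$ affects only this component. Conditioning on $K$ gives
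$$Z_U-Z_{U-v}=\mathbb E\big[(y(K)-y(K-v))\,Z_{U\setminus N[K]}\big],$$
where $K=\emptyset$ contributes zero. As $|N[K]-v|\le d|K|$, we obtain
$$\|Z_UZ_{U-v}^{-1}-1\|\le\mathbb E\big[\|y(K)-y(K-v)\|\,e^{2d\delta|K|}\big].$$

The graph $K-v$ has at most $d$ components, so $\|y(K)-y(K-v)\|\le2\cdot3^de^{\delta|K|}$. By (1), the outcomes with $|K|>g$ contribute at most $2\cdot3^dC_0e^{-\delta g}\le\delta/2$.

If $0<|K|\le g$, then $K$ and all components of $K-v$ belong to $\mathcal T$, because $K$ avoids $X$. Each of their factors is within $e^{\delta g}\theta_0$ of $1$. For $\theta_0$ small in terms of $d,g,\delta$, these outcomes also contribute at most $\delta/2$. Invertibility follows because $\delta<1$. ◀

► **Lemma 8.** *The coefficients of $Z_V$ and $Z_{V\setminus X}$ up to degree $J=\lfloor(k-\log n)/(d+1)\rfloor$ are determined by the $k$-deck of $G$.*

**Proof.** Let $\partial A=N[A]\setminus A$. The set $A$ is a union of components of $G[S]$ with probability $p^{|A|}q^{|\partial A|}$. Expanding the product that defines $y$, and then $q^{|\partial A|}$, gives
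$$Z_V=\sum_A\ \sum_{A'\subseteq\partial A}(pz)^{|A|}(-p)^{|A'|}\prod_{F\text{ component of }G[A]}(x_F-1).$$
Group the terms by $D=A\cup A'$. The coefficient of $z^j$ becomes a sum, over sets with $|D|\le(d+1)j$, of a function of the isomorphism type of $G[D]$. This proves the claim for $Z_V$.

For $Z_{V\setminus X}$ the same sum is restricted to $D\cap X=\emptyset$. The indicator of this condition is $\sum_{\mathcal Q}(-1)^{|\mathcal Q|}$, where $\mathcal Q$ ranges over sets of short cycles that each meet $D$. Regroup by the union of $D$ and the cycles in $\mathcal Q$. This union has at most $(d+1)j+\log n\le k$ vertices, and its contribution depends only on the graph it induces. ◀

We can now finish the proof. Lemma 7 writes $Z_{V\setminus X}$ as a product of at most $n$ factors within $\delta$ of $1$. Taking their logarithms gives $Z_{V\setminus X}=e^{\Lambda}$, where $\Lambda$ is analytic on $|z|\le e^\delta$, $\Lambda(0)=0$, and $\|\Lambda\|\le n$.

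Put $Q=Z_Ve^{-\Lambda}$, and let $K$ now be the union of the retained components that meet $X$. Then $Z_V=\mathbb E[y(K)Z_{V\setminus(X\cup N[K])}]$. Use (3), and apply (1) to these components as they are exposed one at a time:
$$\|Q\|\le3^{|X|}\,\mathbb E\,e^{(2d+3)\delta|K|}\le(3C_0)^{|X|}=n^{O(1)}.$$

Define $\Lambda'$ and $Q'$ in the same way for $G'$. By Lemma 8, the Taylor coefficients of $\Lambda-\Lambda'$ and $Q-Q'$ vanish up to degree $J$. Cauchy's estimate on $|z|=e^\delta$ shows that both have norm at most $n^{O(1)}e^{-\delta J}$ at $z=1$. We may assume this bound is at most one, since otherwise the theorem is trivial. At $z=1$ we then have
$$\|P_G-P_{G'}\|=\big\|Z_{V\setminus X}\,(Q-Q'e^{\Lambda'-\Lambda})\big\|\le n^{O(1)}e^{-\delta J}.$$
Together with Lemma 6, inequality (2), and $k\le n$, this proves Theorem 2. ◀

## 3 Reconstruction of Almost All Regular Graphs above the Threshold

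► **Theorem 9.** *Let $d\ge3$ and $1/(d-1)<p<1$. There is an algorithm that, for a $1-o(1)$ fraction of $d$-regular graphs, reconstructs the graph from $O(\log n)$ traces with probability at least $1-1/n$. For some $c>0$, every algorithm that uses at most $c\log n$ traces succeeds on $\mathcal G_{n,d}$ with probability $o(1)$.*

The upper bound has two steps:

1. In almost every regular graph, a subgraph that branches often can be embedded in essentially one way.
2. If traces of $G$ often embed in such a graph $H$, this uniqueness lets us glue their embeddings into an embedding of nearly all of $G$.

### 3.1 Cores and Rigid Graphs

► **Definition 10 (Cores).** *A* branch vertex *is a vertex of degree at least three. An* $L$-core *is a graph of minimum degree at least two in which every vertex is within distance $L$ of a branch vertex.*

The next theorem is a sparse counterpart of the theorem on active isomorphisms in [13], and it borrows the decomposition into paths and cycles used there. It also strengthens the asymmetry of random regular graphs [4].

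► **Theorem 11.** *Fix $d\ge3$ and $L\ge 1$. With probability $1-o(1)$, the graph $G\sim\mathcal G_{n,d}$ has the following property: for every $L$-core $F\subseteq G$, every embedding $\varphi:F\to G$ fixes all branch vertices of $F$.*

**Proof.** Suppose $\varphi$ moves a branch vertex. Let $K$ be its component in the subgraph of $F$ induced by the moved vertices. Let $E_K$ be the set of edges of $F$ that meet $K$, and let $\sigma\ge1$ be the number of branch vertices in $K$. A path of degree-two vertices in $F$ has at most $2L$ vertices, so $|K|\le(2Ld+1)\sigma$.

Consider the graph formed by $E_K\cup\varphi(E_K)$. An endpoint $w\notin K$ of an edge $uw\in E_K$ is fixed, so it is adjacent to both $u$ and $\varphi(u)\neq u$. Thus this graph has minimum degree at least two. It has $O(L\sigma)$ vertices, and its edges outnumber its vertices by at least $\sigma/2$. By Lemma 3(1), we may assume $\sigma\ge c'n$ for a constant $c'=c'(d,L)>0$.

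We now give a short description of $G$. For $v\in K$, let $\lambda(v)\ge2$ be the length of the cycle of $\varphi|_K$ through $v$, or $\infty$ if there is none. Record $K$, one representative of each cycle, and the images of all other vertices of $K$. The images of the representatives are then forced. This takes $O(n)$ bits and $\sum_{v\in K}(1-1/\lambda(v))$ vertex names.

The induced injection $E_K\to E(G)$ also splits into paths and cycles. Call an edge cycle *flipped* if going around it once exchanges the ends of an edge. Each edge of a flipped cycle joins opposite vertices of a vertex cycle, so $O(n)$ bits describe all such edges. For $e\in E_K$, let $\lambda(e)$ be the length of its cycle if it lies on an unflipped cycle, and $\infty$ otherwise. Then $\lambda(e)\ge\lambda(v)$ for every endpoint $v\in K$ of $e$.

Using $(\ast)$, list the edges outside $\varphi(E_K)$ and one edge from each unflipped cycle. The remaining edges are recovered by applying $\varphi$ repeatedly, with one bit per edge to indicate membership in $E_K$. The total number of vertex names falls short of $dn/2$ by
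$$\sum_{e\in E_K}\Big(1-\frac1{\lambda(e)}\Big)-\sum_{v\in K}\Big(1-\frac1{\lambda(v)}\Big)\ \ge\ \sum_{v\in K}\Big(\frac{\deg_Fv}2-1\Big)\Big(1-\frac1{\lambda(v)}\Big)\ \ge\ \frac\sigma4.$$
Only an $n^{-c'n/4}e^{O(n)}=o(1)$ fraction of $d$-regular graphs have such a description. ◀

Let $R$ be a large integer depending only on $d$ and $p$, as required in Section 3.3. Set $L=3R$ and $\kappa=d^{-3R-2}$, and take $\gamma$ from Lemma 3(1).

► **Definition 12 (Rigid Graphs).** *A $d$-regular graph is* rigid *if it satisfies Lemma 3(1) and the conclusion of Theorem 11 with these parameters.*

Almost all $d$-regular graphs are rigid. We refer to the first condition as *sparsity*. By the second, any two embeddings of an $L$-core in a rigid graph agree on its branch vertices.

### 3.2 Reconstruction of Rigid Graphs

The main step is the following theorem, proved in Section 3.3.

► **Theorem 13.** *Let $d\ge3$ and $1/(d-1)<p<1$. There is a constant $C$ such that the following holds for all large $n$ and all rigid $G,H$ on $n$ vertices. If a trace of $G$ embeds in $H$ with probability $e^{-a}$, then $G-D$ embeds in $H$ for some set $D$ of at most $Ca$ vertices.*

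**Proof of Theorem 9.** The algorithm outputs any rigid graph in which all $T$ traces embed. If $G$ is rigid, it is a candidate.

For a rigid $H\not\cong G$, let $t$ be the least size of a set $D$ such that $G-D$ embeds in $H$. Then $t\ge1$. Up to isomorphism, $H$ arises from $G-D$ by adding $t$ vertices and at most $dt$ edges, so there are at most $n^{(2d+1)t}$ such $H$. By Theorem 13, each is a candidate with probability at most $e^{-tT/C}$. The failure probability is at most $\sum_{t\ge1}n^{(2d+1)t}e^{-tT/C}$, which is below $1/n$ for $T\ge C(2d+3)\log n$.

For the lower bound, suppose $q^T\ge n^{-1/2}$ and put $m=\lfloor\log n\rfloor$. With probability $1-o(1)$, at least $m$ vertices are never sampled. Let $U$ be the first $m$ of them. Since $U$ is independent of $G$, with probability $1-o(1)$ its vertices are at pairwise distance at least four and $G$ is rigid.

In that case $F=G-U$ has exactly $dm$ vertices of degree $d-1$, and all others have degree $d$. Moreover $F$ is a 1-core. This is clear for $d\ge4$, and for $d=3$ it holds because no four vertices span five edges.

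Condition on the sampled sets and on such an $F$. Then $G$ is uniform over $(dm)!/(d!)^m$ completions, independently of the output $H$. If $H$ is rigid, $F$ has at most $d^{dm}$ embeddings in $H$, since the images of its branch vertices are forced. So at most $d^{dm}m!$ completions are isomorphic to $H$, an $o(1)$ fraction. A non-rigid output is correct only if $G$ is not rigid, which has probability $o(1)$. ◀

### 3.3 Gluing Embeddings: Proof of Theorem 13

Choose $p_0$ with $1/(d-1)<p_0<p$, and $r>0$ with $(1-p_0)(1-r)^2=1-p$. Let $\omega=(W,U_1,\dots,U_M)$ consist of independent random vertex sets, where $W$ has retention probability $p_0$ and each $U_i$ has retention probability $r$. The constant $M\ge2$ is chosen below.

Let $\mathcal E$ be the event that $G[W\cup U_i\cup U_j]$ embeds in $H$ for all $i\ne j$. Each of these graphs is distributed as a trace, and the events are decreasing. Harris's inequality [11] says that decreasing events are positively correlated, so $\Pr[\mathcal E]\ge e^{-M^2a}$.

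**A partial embedding.** For $\omega\in\mathcal E$, fix such embeddings $\varphi_{ij}=\varphi_{ji}$. Call $v$ *anchored* if it is a branch vertex of an $L$-core in some $G[W\cup U_i]$, and let $i(v)$ be the least such $i$. As $H$ is rigid,
$$\Phi_\omega(v):=\varphi_{i(v)j}(v)$$
does not depend on $j$. At any two anchored vertices, $\Phi_\omega$ agrees with a single $\varphi_{ij}$. Hence $\Phi_\omega$ embeds the graph induced by the anchored vertices in $H$.

**Conditioning on $\mathcal E$.** We use the device of fixing a few coordinates so that the others are nearly independent [10, 19]. View $\omega$ as having one coordinate per vertex, and put $\alpha=d^{-3R-1}$. Choose $B\subseteq V$ and an assignment $\xi$ to its coordinates that maximize $e^{-\alpha|B|}\Pr[\mathcal E\mid\omega_B=\xi]$. Comparison with $B=\emptyset$ gives $|B|\le M^2a/\alpha$.

Let $\nu$ be the law of $\omega$ given $\mathcal E$ and $\omega_B=\xi$. Suppose an event $\mathcal F$ depends only on a set $I$ of coordinates disjoint from $B$. Bayes' rule and maximality, applied to each assignment on $I$, give
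$$\nu(\mathcal F)\le e^{\alpha|I|}\Pr[\mathcal F].\tag{4}$$
We will show that, outside a set of $O(|B|)$ vertices, $\Phi_\omega(v)$ is nearly constant under $\nu$.

**Bad vertices.** All walks below are non-backtracking. An *arc* is a directed edge. A *$j$-extension* of the arc $u_0u_1$ is a walk $u_0u_1\dots u_{j+1}$. It *ends in* the arc $u_ju_{j+1}$, and it is *open* if $u_2,\dots,u_{j+1}\in W$. An arc is *fertile* if its $R$-extensions together form a tree and at least $R^2$ of them are open.

A vertex $v$ is *bad* if one of the following holds:

- (i) Some fertile arc leaving $v$ has fewer than three open $R$-extensions that end in fertile arcs.
- (ii) Some arc leaving $v$ has no $j$-extension with $j\le R+2$ that ends in a fertile arc.
- (iii) No $U_i$ contains the ball of radius $R+3$ around $v$.

Badness depends only on the ball of radius $3R$ around $v$, which has at most $1/\alpha$ vertices.

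► **Lemma 14.** *For large $R$ and a suitable $M$, every vertex is bad with unconditioned probability at most $\eta=e^{-c_2R^2}$, where $c_2>0$ does not depend on $R$.*

**Proof.** Suppose the $R$-extensions of an arc form a tree. The open ones then form generation $R$ of a supercritical branching process with offspring $\mathrm{Bin}(d-1,p_0)$. By the second moment method, for large $R$ the arc is fertile with probability at least a constant $\beta>0$ independent of $R$. Also, by sparsity, the ball $\Gamma$ of radius $3R$ around $v$ contains at most one cycle.

For (i), let $\Upsilon$ be the tree of a fertile arc leaving $v$, and condition on $W$ inside $\Upsilon$. Every component of $\Gamma-E(\Upsilon)$ is a tree with exactly one vertex of $\Upsilon$, apart from at most one component, which has at most two vertices of $\Upsilon$. So all but two of the open extensions continue into disjoint, unexposed trees. The conditional failure probability is at most $\Pr[\mathrm{Bin}(R^2-2,\beta)\le2]=e^{-\Omega(R^2)}$.

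For (ii), any arc leaving $v$ can be extended by at most two steps to an arc pointing away from the cycle of $\Gamma$. If there is no cycle, use the arc itself. The $2R$-extensions of the resulting arc form a tree, so its $(d-1)^R$ extensions by $R$ steps end in independently fertile arcs. The failure probability is at most $(1-\beta)^{(d-1)^R}$.

Sum over the $d$ arcs leaving $v$, and take $M$ large enough that (iii) has probability at most $e^{-R^2}$. ◀

**Enclosing the bad vertices.** An *ear* of a vertex set $A$ is a walk with both ends in $A$ and a nonempty interior outside $A$. An *$\ell$-closure* of $A$ is obtained by adding ears of length at most $\ell$ until none remain. Each interior vertex meets at least two edges of its ear, so an ear adds more edges than vertices.

Set $\ell=30R$. We may assume $36\ell|B|\le\gamma n$, since otherwise $a=\Omega(n)$ and $D=V$ proves the theorem. Let $\bar B$ be a $12\ell$-closure of $B$. If $B\neq\emptyset$, then adding $2|B|$ ears would give at most $36\ell|B|$ vertices and at least $|B|$ more edges than vertices. For large $R$ this contradicts sparsity. Thus $|\bar B|\le36\ell|B|$.

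Let $D$ be the set of vertices within distance $\ell$ of $\bar B$. Then $|D|\le Ca$ for a constant $C$.

Draw $\omega,\omega'$ independently from $\nu$. Consider the vertices that are bad in either sample and have distance more than $3R$ from $\bar B$. Let $Y$ be a maximal subset of them with pairwise distances greater than $6R$. Let $A^*$ be an $\ell$-closure of $\bar B\cup Y$, and define the *height* $h(v)=\operatorname{dist}(v,A^*)$, possibly infinite. Every vertex that is bad in either sample has height at most $6R$.

► **Lemma 15.** *For every $v\notin D$, we have $h(v)>\ell$ with probability at least $9/10$.*

**Proof.** Call a connected set $K$ *crowded* if $|K\cap Y|\ge|K|/(6\ell)$. At any stage in the construction of $A^*$, remove $\bar B$ from the current set, and let $K$ be a component of the induced graph with $m\le\gamma n$ vertices. We claim that $K$ is crowded.

Suppose $K$ contains $y$ vertices of $Y$ and the interiors of $t$ ears, so $m\le y+t\ell$. We have $y\ge1$, since otherwise the earliest of these ears would be an ear of $\bar B$. At least $m-y+t$ edges lie inside $K$ or join $K$ to $\bar B$.

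By sparsity, at most $m+m/(4\ell)$ edges lie inside $K$. Any two edges from $K$ to $\bar B$ start at distance at least $12\ell-1$ within $K$, because $\bar B$ has no ear of length at most $12\ell$. Packing disjoint balls in $K$ shows that there are at most $1+m/(4\ell)$ such edges. Hence $t\le y+1+m/(2\ell)$, which gives $m\le2y+2\ell(y+1)\le6\ell y$. This proves the claim.

Components start as single vertices, and one ear merges at most $d\ell$ of them. So if $h(v)\le\ell$, either a crowded set contains a vertex within distance $\ell$ of $v$, or there is a crowded set of size $\Omega(n)$.

A given vertex lies in at most $(ed)^m$ connected sets of size $m$, and each has $2^m$ subsets. Fix $y$ vertices whose balls of radius $3R$ are disjoint and avoid $B$. By (4), the probability that each is bad in one of the two samples is at most $(2e\eta)^y$. For $y\ge\max\{1,m/(6\ell)\}$ and large $R$,
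$$(2ed)^m(2e\eta)^y\le(2e\eta)^{1/2}\big(2ed\,(2e\eta)^{1/(12\ell)}\big)^m\le(2e\eta)^{1/2}\,2^{-m}.$$
Therefore $\Pr[h(v)\le\ell]\le d^{\ell+1}(2e\eta)^{1/2}+o(1)\le1/10$, since $\ell=30R$ and $\eta=e^{-c_2R^2}$. ◀

► **Lemma 16.** *If $h(v)\ge12R$, then $v$ is anchored in both samples and $\Phi_\omega(v)=\Phi_{\omega'}(v)$.*

**Proof.** A vertex $u$ with $1\le h(u)\le12R$ has exactly one lower neighbor, and all its other neighbors are higher. Otherwise $A^*$ would have an ear of length at most $2h(u)+1\le\ell$.

For $1\le j\le10R$, call an arc *$j$-clear* if all vertices of its $R$-extensions have height at least $j$. We make two observations.

First, at most one $R$-extension of a $j$-clear arc ends in an arc that is not $j$-clear. Indeed, such an extension can be continued by at most $R$ steps to a first vertex of height $j-1$. All earlier vertices of this walk have height between $j$ and $j+2R$. Working backward from the last step, every step goes to the unique lower neighbor. This determines the extension.

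Second, suppose that every arc in a set $\mathcal Y$ is assigned two distinct $R$-extensions ending in $\mathcal Y$. Suppose also that three walks of length at most $R+3$ leave a vertex $u$ along distinct edges and end in $\mathcal Y$. Take the union of these walks and all assigned extensions reachable from them. Every walk can be continued, so the minimum degree is at least two. Two assigned extensions separate at a branch vertex, so every vertex is within distance $2R+3\le L$ of one. The union is therefore an $L$-core with branch vertex $u$.

Now fix one sample, and let $\mathcal Y$ consist of its fertile $7R$-clear arcs. Their tails are not bad. By (i) and the first observation, each has two open $R$-extensions ending in $\mathcal Y$. If $h(u)\ge10R$, then $u$ is not bad, and (ii) supplies three walks from $u$ ending in $\mathcal Y$. By (iii), the resulting core lies in some $G[W\cup U_i]$. Thus every vertex of height at least $10R$ is anchored in both samples.

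Finally, let $\mathcal Y$ consist of all $10R$-clear arcs. Each has at least two $R$-extensions ending in $\mathcal Y$, and all arcs leaving $v$ belong to $\mathcal Y$. So $v$ is a branch vertex of an $L$-core whose vertices all have height at least $10R$. Both $\Phi_\omega$ and $\Phi_{\omega'}$ embed this core in the rigid graph $H$, so they agree at $v$. ◀

By Lemmas 15 and 16, for each $v\notin D$ two independent samples from $\nu$ give $v$ the same image with probability at least $9/10$. Hence some vertex $\pi(v)$ satisfies $\nu[\Phi_\omega(v)=\pi(v)]\ge9/10$. For any $u,v\notin D$, some $\Phi_\omega$ then agrees with $\pi$ at both vertices. It follows that $\pi$ is injective and preserves edges, so it embeds $G-D$ in $H$. This proves Theorem 13. ◀

## 4 Conclusion and Open Problems

For dense random graphs, the value of a constant retention probability affects the sample complexity only by a constant factor [13]. For random $d$-regular graphs with fixed $d\ge3$, we showed that the sample complexity is $\Theta(\log n)$ when $1/(d-1)<p<1$ and at least $\exp(\Omega(\log^2n/\log\log n))$ when $p<1/(d-1)$. So bounded degree makes reconstruction hard even for typical regular graphs, once the traces fall apart into small components.

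**Some Open Questions.** Our results do not cover the critical value $p=1/(d-1)$, and it would be interesting to describe the transition as $p$ approaches it with $n$. We have not proved a matching upper bound below the threshold. Above the threshold our algorithm searches over all rigid graphs, and we do not know whether polynomial time is possible throughout that range. Finally, Lemma 4 uses regularity to show that tree counts carry no additional information. Sparse random graphs with unequal degrees may therefore behave differently.
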